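# A Nearly Quadratic Gap for Horn Non-Clausal Formulas over Few Many-Valued Propositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imaz's class $\mathcal{RH}$ of regular Horn non-clausal formulas is tractable and contains every formula whose clausal form is Horn. Its definition is syntactic: in each disjunction, all disjuncts but one must be free of positive literals. We measure what this restriction costs in size when there are few propositions and many truth-values. Let $\mathcal{RH}^*$ be the class in which those disjuncts need only be *equivalent* to formulas free of positive literals. Formulas are DAGs unless stated otherwise.

Firstly, for every fixed $d\ge3$, some formulas of $\mathcal{RH}^*$ of size $n$ over $d$ propositions need size $\Omega\big(n^2/(n\log n)^{1/(d-1)}\big)$ in $\mathcal{RH}$, even if fresh propositions are allowed. The bound is unconditional. The formulas contain a table chosen by counting.

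Secondly, for fixed $d$, size $O(n^2\log^{d-1}n)$ suffices for all of $\mathcal{RH}^*$. So the supremum of the exponents over all fixed $d$ is exactly 2.

Thirdly, we treat arbitrary formulas equivalent to a Horn formula. For trees over three propositions, the worst-case size of an equivalent $\mathcal{RH}$ tree is $\Theta(n^2)$. For DAGs with fixed $d$, an exponent above 2 would imply a superlinear circuit lower bound for Circuit-SAT.

**Field:** *Knowledge Representation in Many-Valued Logic.*

## 1 Introduction

In regular logic, propositions take values in a totally ordered set and literals compare a proposition with a threshold. Imaz [1] lifted the regular Horn formulas [3] to non-clausal (NC) form. He showed that the resulting class $\mathcal{RH}$ has polynomial satisfiability, defines the same relations as the Horn class, and consists exactly of the NC formulas whose clausal form is Horn. He also proposed logic programs whose rule bodies are NC formulas with only positive literals.

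These results say which relations $\mathcal{RH}$ can express. The natural improvement would say that it expresses them concisely, so that a short NC description of a Horn relation can be rewritten into $\mathcal{RH}$ at little cost. A more modest improvement would admit rule bodies that are monotone in meaning, whatever literals they contain. We ask how far either improvement is possible.

With an unbounded number of propositions, both fail already for two truth-values, by the gap between monotone and general circuits [6, 7]. The case peculiar to many-valued logic is that of *few propositions with many thresholds*, as in a rule relating a handful of graded quantities. The Boolean lower bounds do not apply there, because a large Boolean cube does not embed in a product of a few chains. The largest gap we know in that regime is a logarithmic factor, for monotone circuits that merge two sorted lists [10, 11].

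Our first contribution is a polynomial gap, which approaches a square as the number of propositions grows. It comes from the constraint

$$W\ \ge\ X_1+\dots+X_k+b(X_1\bmod r,\dots,X_k\bmod r),$$

where $b$ is a table of zeros and ones. We write it as

$$\varphi_b=\{\wedge\ (\vee\ \nu_1\ W^{\ge1})\ (\vee\ \nu_2\ W^{\ge2})\ \dots\},$$

where $\nu_t$ says that the right-hand side is below $t$. For fixed $k\ge2$, suitable parameters and almost every $b$, we prove that:

1. $\varphi_b$ is a DAG of size at most $n$.
2. Every $\nu_t$ is equivalent to a formula without positive literals.
3. Every equivalent formula in $\mathcal{RH}$ has size $\Omega(n^2/(n\log n)^{1/k})$.
4. The same bound holds if any number of fresh propositions may be used.

Our second contribution shows that the exponent 2 is the limit. For fixed $d$, every DAG of size $n$ over $d$ propositions that follows the Horn pattern semantically has an equivalent in $\mathcal{RH}$ of size $O(n^2\log^{d-1}n)$. Passing through clausal form gives only $O(n^{d-1})$. The proof builds on ideas of Berkowitz [14], Rosenbloom [15], and Hrubeš and Pudlák [16].

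Our third contribution concerns all formulas equivalent to a Horn formula. The constraint $X+Y\le W$ on $N$ values has an NC tree of size $O(N)$, but its $\mathcal{RH}$ trees have size $\Omega(N^2)$. This is optimal for three propositions. For DAGs, we tie exponents above 2 to questions about general circuits.

Section 2 fixes notation and Section 3 defines the classes. Sections 4, 5 and 6 present the three contributions, and Section 7 applies them to logic programs. Sections 8 and 9 discuss earlier work and open questions. Three constructions are deferred to the Appendix.

## 2 Regular Many-Valued Non-Clausal Formulas

We take $\mathbb N=\{0,1,\dots\}$ as the truth-value set. We write $[N]=\{0,\dots,N-1\}$ and $\Sigma x=\sum_i x_i$. Tuples are ordered coordinatewise, and logarithms are binary.

**Definition 2.1.** The *positive literal* $X^{\ge a}$, with $a\ge1$, and the *negative literal* $X_{\le a-1}$ have their evident meaning. We call $a$ their *cut point*. *NC formulas* are built from literals and the constants $\top,\bot$ by conjunctions $\{\wedge\ \varphi\ \varphi'\}$ and disjunctions $(\vee\ \varphi\ \varphi')$. A formula is *positive* (*negative*) if all its literals are. A *Horn formula* is a conjunction of clauses, each with at most one positive literal.

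**Definition 2.2.** As in [1, Definition 3.7], formulas are DAGs. A *tree* is a formula without shared nodes. The *size* $|\varphi|$ is the number of nodes, where a connective with $k$ arguments abbreviates $k-1$ binary ones.

By De Morgan's laws, the negation of a positive formula is a negative formula of the same size.

**Remark.** The choice of $\mathbb N$ is inessential. In the formal semantics of [1, Definition 2.9], a negative literal is the complement of a positive one. Under that semantics only the order of the finitely many thresholds matters, so our results hold over every infinite chain.

**Definition 2.3.** Let $N=2^L$. A formula is *$N$-bounded* if all its cut points are below $N$.

An $N$-bounded formula has the same value at $x$ and at $\hat x$, where $\hat x_i=\min(x_i,N-1)$. It is therefore determined by its models in $[N]^d$.

Replacing the cut points of each proposition by their ranks makes a formula of size $n$ into an $N$-bounded one with $N\le2n$. This substitution and its reverse preserve all the classes considered below. We assume it has been made whenever we prove an upper bound.

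By a *circuit* for a function on $[N]^d$ we mean a Boolean circuit with gates $\wedge,\vee,\neg$ that reads the $dL$ binary digits of the argument.

**Lemma 2.4.** *A circuit of size $s$ can be turned into an $N$-bounded NC DAG of size $O(s+dN)$ with the same outputs on $[N]^d$. An $N$-bounded formula of size $n$ has a circuit of size $O(n+dN)$.*

*Proof.* The digit of weight $2^e$ of $x_i$, and also its negation, is true on a union of $N/2^{e+1}$ intervals. So it has a tree of size $O(N/2^e)$. Computing every gate together with its negation removes the $\neg$ gates.

Conversely, a decoder of size $O(N)$ computes all the tests $x_i=a$, and $O(N)$ further gates give all literals on $X_i$. ∎

## 3 Defining the Classes $\mathcal{RH}^*$ and $\mathcal{RH}^{\equiv}$

**Definition 3.1** ([1, Definition 4.12], in binary form). $\mathcal{RH}$ is the least class such that:

1. It contains the positive literals and the negative formulas.
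2. If it contains $\varphi$ and $\varphi'$, it contains $\{\wedge\ \varphi\ \varphi'\}$.
3. If it contains $\varphi$ and $\nu$ is negative, it contains $(\vee\ \nu\ \varphi)$, with the disjuncts in either order.

**Definition 3.2.** A formula is *antitone* if its set of models is downward closed, that is, if it is equivalent to a negative formula.

- $\mathcal{RH}^*$ is defined by Definition 3.1 with "antitone" in place of "negative".
- $\mathcal{RH}^{\equiv}$ consists of all NC formulas equivalent to a Horn formula.

**Example 3.3.** The formula $\nu=(\vee\ X_{\le1}\ \{\wedge\ X^{\ge2}\ Y_{\le3}\})$ is antitone but not negative. Thus $(\vee\ \nu\ W^{\ge5})$ lies in $\mathcal{RH}^*$ but not in $\mathcal{RH}$. □

**Definition 3.4.** An *$\mathcal{RH}$-encoding* of $\varphi$ is a formula $\psi\in\mathcal{RH}$, possibly with fresh propositions, whose models project exactly onto the models of $\varphi$.

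Every equivalent formula in $\mathcal{RH}$ is an encoding. Our upper bounds rest on the following decomposition.

**Definition 3.5.** A *splitting* of $R\subseteq[N]^d$ consists of functions $f_1,\dots,f_d:[N]^d\to\{0,1\}$ such that $R$ is their set of common zeros and each $f_i$ is non-decreasing in every coordinate other than the $i$-th.

Suppose $R$ is closed under coordinatewise minimum. Its *canonical splitting* is

$$f_i(x)=1\quad\text{iff}\quad\text{no }y\in R\text{ satisfies }y\ge x\text{ and }y_i=x_i .$$

The monotonicity condition is clear, and all $f_i$ vanish on $R$. If all $f_i$ vanish at $x$, then $x$ is the minimum of the $d$ witnesses, so $x\in R$.

The next proposition is essentially known [4, 5].

**Proposition 3.6.** *Fix $d\ge2$. A formula of size $n$ over $d$ propositions whose models are closed under minimum is equivalent to a Horn formula of size $O(n^{d-1})$, even written as a tree.*

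*Proof.* Take the canonical splitting. If $f_i(x)=1$, then every model satisfies the Horn clause

$$(\vee\ (X_1)_{\le x_1-1}\ \dots\ (X_d)_{\le x_d-1}\ X_i^{\ge x_i+1}),$$

where $X_{\le-1}$ and $X^{\ge N}$ are read as $\bot$. This clause excludes all $y\ge x$ with $y_i=x_i$.

For each $i$ and each value of $x_i$, it therefore suffices to use the minimal such $x$. These form an antichain in $[N]^{d-1}$, so there are at most $N^{d-2}$ of them. ∎

An induction on the rules shows that the models of a formula in $\mathcal{RH}^*$ are closed under minimum. For rule 3, either one of the two models satisfies $\nu$, and then so does their minimum, or both satisfy $\varphi$. Hence

$$\mathcal{RH}\subseteq\mathcal{RH}^*\subseteq\mathcal{RH}^{\equiv}.$$

## 4 Separating $\mathcal{RH}^*$ from $\mathcal{RH}$

Counting alone cannot give a polynomial gap, since there are only $2^{O(n\log n)}$ formulas of size $n$ with ranked thresholds. We instead repeat one table along a chain of boxes. A formula of $\mathcal{RH}^*$ stores the table once, whereas a formula of $\mathcal{RH}$ must pay for it in every box.

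Throughout this section $k\ge2$ is fixed and constants may depend on it. The numbers $r\le N$ are powers of two.

### 4.1 The Formulas

**Definition 4.1.** For $b:[r]^k\to\{0,1\}$ and $x\in[N]^k$, put

$$F(x)=\Sigma x+b(x\bmod r).$$

Let $\nu_t$ be a formula expressing $F(\hat x)<t$, and let

$$\varphi_b=\{\wedge\ (\vee\ \nu_1\ W^{\ge1})\ \dots\ (\vee\ \nu_{kN}\ W^{\ge kN})\}.$$

Since $F\le kN$, the models of $\varphi_b$ are the pairs $(x,w)$ with $w\ge F(\hat x)$.

**Lemma 4.2.** *We have $\varphi_b\in\mathcal{RH}^*$, and $\varphi_b$ can be written in size $O(N+r^k/\log r)$.*

*Proof.* Raising one coordinate by 1 adds 1 to $\Sigma x$ and lowers $b$ by at most 1. So $F$ is non-decreasing and every $\nu_t$ is antitone.

By Lupanov's theorem [12], every Boolean function of $\ell$ bits has a circuit of size $O(2^\ell/\ell)$. So $b(x\bmod r)$ is computed from the low digits of $x$ by $O(r^k/\log r)$ gates. Adders then compute $F$ in binary, and $O(N)$ further gates compute all the tests $F<t$. Now apply Lemma 2.4. ∎

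### 4.2 The Lower Bound

We first reduce encodings to short propositional Horn clauses. The reduction is a standard one [17, 21].

**Lemma 4.3.** *Let $\psi\in\mathcal{RH}$ and let $\Theta$ be a finite set of positive literals. There is a propositional Horn formula $H$ with $O(|\psi|+|\Theta|)$ clauses, each of at most three literals, such that:*

- *$H$ has a variable $\langle\ell\rangle$ for each $\ell\in\Theta$.*
- *An assignment to these variables extends to a model of $H$ iff it is induced by a model of $\psi$.*

*Proof.* See Appendix. ∎

Put $\sigma=\lfloor r^k/(4k\log r)\rfloor$. Fix propositional variables $\xi_{i,a}$, for $1\le i\le k$ and $1\le a<r$, and $\omega_t$, for $2\le t\le k(r-1)$.

**Definition 4.4.** The table $b$ is *compressible* if there is a set $G$ of at most $\sigma$ clauses of at most three literals, over these and any further variables, such that

$$b(y)=1\quad\text{iff}\quad G\cup\{\xi_{i,a}:a\le y_i\}\models\omega_{\Sigma y+1}\tag{1}$$

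for all $y\in[r]^k$ with $0<\Sigma y<k(r-1)$.

**Lemma 4.5.** *For large $r$, the fraction of compressible tables is at most $4\cdot2^{-r^k/4}$.*

*Proof.* After renaming the further variables, $G$ uses a fixed set of $V=2kr+3\sigma$ variables. There are at most $(2V+2)^{3\sigma}$ such sets $G$. For large $r$ we have $2V+2\le r^k$, so this number is at most $2^{3r^k/4}$.

By (1), $G$ determines $b$ except at the least and the greatest point of $[r]^k$. So each $G$ accounts for at most four of the $2^{r^k}$ tables. ∎

**Theorem 4.6.** *Let $r$ be large and let $b$ be incompressible. Every $\mathcal{RH}$-encoding $\psi$ of $\varphi_b$ satisfies*

$$|\psi|=\Omega\Big(\frac Nr\cdot\frac{r^k}{\log r}\Big).$$

*Proof.* Apply Lemma 4.3 with $\Theta$ consisting of all $X_i^{\ge a}$ with $a<N$ and all $W^{\ge t}$ with $t\le kN$. The resulting formula $H$ has $|H|=O(|\psi|+N)$ clauses.

• *Least models.* For $x\in[N]^k$, let $H_x$ be $H$ together with the unit clauses $\langle X_i^{\ge a}\rangle$ for $a\le x_i$. The model $(x,F(x))$ of $\varphi_b$ yields a model of $H_x$. Being Horn, $H_x$ thus has a least model $M_x$. Adding unit clauses can only raise the least model, so

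$$x\le x'\quad\text{implies}\quad M_x\le M_{x'}.\tag{2}$$

Moreover,

$$M_x\models\langle X_i^{\ge a}\rangle\ \text{ iff }\ a\le x_i,\qquad M_x\models\langle W^{\ge t}\rangle\ \text{ iff }\ t\le F(x).\tag{3}$$

Both "only if" parts hold because $M_x$ lies below the model obtained from $(x,F(x))$. The first "if" part is given by the unit clauses. For the second, $M_x$ agrees on $\Theta$ with some model $(x',w)$ of $\varphi_b$. Then $\hat x'\ge x$, so $w\ge F(\hat x')\ge F(x)$.

• *A chain of boxes.* For $0\le q<N/r$, let

$$B_q=(qr,\dots,qr)+[r]^k .$$

Say that a variable $v$ of $H$ *switches* in $B_q$ if $M_x(v)$ is not constant for $x\in B_q$.

Every point of $B_q$ lies below every point of each later box. So by (2), a variable that switches in $B_q$ is true throughout all later boxes. Hence each variable switches in at most one box.

A clause therefore contains a switching variable for at most three boxes. Choose $q$ such that at most $3|H|r/N$ clauses contain a variable that switches in $B_q$.

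• *Restriction to one box.* Replace every variable that does not switch in $B_q$ by its constant value there. Delete satisfied clauses and false literals, and call the result $G$.

A clause without switching variables is satisfied by the constants, since each $M_x$ satisfies it. Thus $G$ has at most $3|H|r/N$ clauses.

Identify

$$\xi_{i,a}=\langle X_i^{\ge qr+a}\rangle,\qquad\omega_t=\langle W^{\ge kqr+t}\rangle .$$

For $x=(qr,\dots,qr)+y$ we have $F(x)=kqr+\Sigma y+b(y)$. By (3), each $\xi_{i,a}$ and each $\omega_t$ is false at the least point of $B_q$ and true at the greatest. So all these variables switch.

• *The restriction still computes $b$.* For such $x$ and $y$, the restriction of $M_x$ to the switching variables satisfies $G\cup\{\xi_{i,a}:a\le y_i\}$.

Conversely, take any model of this set and complete it by the constants. The result satisfies $H_x$, because the units $\langle X_i^{\ge a}\rangle$ with $a\le qr$ are constantly true on $B_q$. It therefore lies above $M_x$.

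So the set entails $\omega_{\Sigma y+1}$ iff $M_x$ satisfies that variable. By (3), this happens iff $b(y)=1$. Hence $G$ satisfies (1).

Since $b$ is incompressible, $3|H|r/N>\sigma$. This gives $|\psi|+N=\Omega(Nr^{k-1}/\log r)$. As $k\ge2$, the term $N$ on the left is negligible for large $r$. ∎

**Corollary 4.7.** *Fix $d\ge3$. For all large $n$, some formula of $\mathcal{RH}^*$ of size at most $n$ over $d$ propositions has only $\mathcal{RH}$-encodings of size*

$$\Omega\Big(\frac{n^2}{(n\log n)^{1/(d-1)}}\Big).$$

*Proof.* Let $k=d-1$. Choose powers of two with $N=\Theta(n)$ and $r^k/\log r=\Theta(n)$, with constants small enough that Lemma 4.2 gives $|\varphi_b|\le n$. Then $r=\Theta((n\log n)^{1/k})$, which is at most $N$ for large $n$. Apply Lemma 4.5 and Theorem 4.6. ∎

## 5 Translating $\mathcal{RH}^*$ into $\mathcal{RH}$

We now show that no fixed number of propositions pushes the exponent beyond 2. The main step is a monotone simulation.

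**Lemma 5.1.** *Let $N=2^L$ with $L\ge1$. Suppose $f:[N]^d\to\{0,1\}$ has a circuit of size $s$ and is non-decreasing in every coordinate other than the $i$-th. Then some $N$-bounded positive DAG of size*

$$O\big(d^{O(1)}\,N\,(s+L^2)\,(L+1)^{d-1}\big)\tag{4}$$

*has, for each $1\le t\le N$, a node that is true at $x\in[N]^d$ iff $x_i+f(x)\ge t$.*

*Proof.* See Appendix. ∎

**Theorem 5.2.** *If $R\subseteq[N]^d$ has a splitting whose functions have circuits of size $s$, then an $N$-bounded formula of $\mathcal{RH}$ of size (4) defines $R$.*

*Proof.* Let $G_{i,t}$ be the nodes that Lemma 5.1 gives for $f_i$. Take the conjunction, over $1\le i\le d$ and $1\le t\le N$, of

$$(\vee\ \neg G_{i,t}\ X_i^{\ge t}),$$

reading $X_i^{\ge N}$ as $\bot$. Each $\neg G_{i,t}$ is negative, so the conjunction is in $\mathcal{RH}$. It holds at $x\in[N]^d$ iff $x_i\ge x_i+f_i(x)$ for all $i$, that is, iff $x\in R$. ∎

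**Theorem 5.3.** *Every $\varphi\in\mathcal{RH}^*$ of size $n$ over $d$ propositions has an equivalent in $\mathcal{RH}$ of size $O\big(d^{O(1)}n^2(\log n+2)^{d-1}\big)$.*

*Proof.* Define $\varphi^{(i)}$ by recursion, fixing one applicable rule at each node:

- An antitone formula is left unchanged.
- A positive literal is kept if its proposition is $X_i$, and becomes $\top$ otherwise.
- $\{\wedge\ \phi\ \phi'\}$ becomes $\{\wedge\ \phi^{(i)}\ \phi'^{(i)}\}$.
- $(\vee\ \nu\ \phi)$, with $\nu$ antitone, becomes $(\vee\ \nu\ \phi^{(i)})$.

This adds at most one node per node of $\varphi$. By induction, $\varphi^{(i)}$ is antitone in every proposition other than $X_i$. By induction and distributivity, $\varphi$ is equivalent to the conjunction of the $\varphi^{(i)}$.

So the negations of the $\varphi^{(i)}$ form a splitting. They have circuits of size $O(dn)$ by Lemma 2.4. Apply Theorem 5.2 with $N\le2n$. ∎

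Let $P(n,d)$ be the least number such that every formula of $\mathcal{RH}^*$ of size at most $n$, over at most $d$ propositions, has an equivalent in $\mathcal{RH}$ of size at most $P(n,d)$.

**Corollary 5.4.** *If $d(n)\to\infty$ and $d(n)=o(\log n/\log\log n)$, then*

$$P(n,d(n))=n^{2\pm o(1)}.$$

*The same holds with encodings in place of equivalents.*

*Proof.* The upper bound is Theorem 5.3. For the lower bound, $P$ is non-decreasing in $d$, and Corollary 4.7 holds for every fixed $d\ge3$. ∎

## 6 Relating $\mathcal{RH}^{\equiv}$ to $\mathcal{RH}$

By Proposition 3.6, two propositions allow a translation of linear size. For trees, a third proposition already forces the full square.

### 6.1 Trees

**Lemma 6.1.** *For $N=2^L$, the constraint $\hat x+\hat y\le\hat w$ is defined by a tree $\alpha_N\in\mathcal{RH}^{\equiv}$ of size $O(N)$.*

*Proof.* See Appendix. ∎

**Theorem 6.2.** *Every tree $\psi\in\mathcal{RH}$ equivalent to $\alpha_N$ has at least $\binom{N-1}2$ occurrences of negative literals.*

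*Proof.* There are $\binom{N-1}2$ pairs $p=(a,c)$ with $a,c\ge1$ and $a+c\le N-1$. For each of them, $z_p=(a,c,a+c-1)$ is not a model, while

$$z_p'=(a-1,c,a+c-1)\quad\text{and}\quad z_p''=(a,c-1,a+c-1)$$

are models. We charge the pairs to distinct literal occurrences.

• *Guards.* Walk down from the root through nodes that are false at $z_p$:

- At a non-negative conjunction, move to a false conjunct.
- At a non-negative disjunction $(\vee\ \nu\ \phi)$ with $\nu$ negative, record $\nu$ as a *guard* and move to $\phi$.
- At a negative formula, record it as a guard and stop.
- At a positive literal, stop.

The guards $\nu_1,\dots,\nu_e$ are all false at $z_p$. Wherever all guards are false, along with the final positive literal if there is one, $\psi$ is false.

That literal is false at $z_p$, hence also at $z_p'$ and $z_p''$. So some guard is true at $z_p'$ and some guard is true at $z_p''$.

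• *Charging.* Let $j$ be least such that $D=(\vee\ \nu_1\dots\nu_j)$ is true at both $z_p'$ and $z_p''$. Then $\nu_j$ is true at one of these points and false at $z_p$. So it contains $X_{\le a-1}$ or $Y_{\le c-1}$. Charge $p$ to one such occurrence.

• *No occurrence is charged twice.* Because $\psi$ is a tree, the occurrence determines $\nu_j$ as the maximal negative sub-formula containing it. It also determines the path from the root, and hence $D$.

Suppose $p=(a,c)$ and $\tilde p=(a,\tilde c)$, with $c<\tilde c$, are charged to the same occurrence of $X_{\le a-1}$. Then $D$ is false at $z_p$ and true at $z''_{\tilde p}\ge z_p$. This is impossible, because $D$ is negative. Literals on $Y$ are treated symmetrically. ∎

Together with Proposition 3.6, this gives the exact order of growth.

**Corollary 6.3.** *For trees of $\mathcal{RH}^{\equiv}$ of size at most $n$ over three propositions, the worst-case size of a smallest equivalent $\mathcal{RH}$ tree is $\Theta(n^2)$.*

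### 6.2 DAGs

Corollary 4.7 applies to $\mathcal{RH}^{\equiv}$ as well. The proof of Theorem 5.3 does not, because the canonical splitting contains a quantifier. The next statement shows that this quantifier is the only obstacle, and that it is a real one under a cryptographic assumption.

**Proposition 6.4.**

1. *Suppose Circuit-SAT has circuits of size $O(m^c)$ on instances of length $m$, where $c\ge1$. Then, for every fixed $d$, each formula of $\mathcal{RH}^{\equiv}$ of size $n$ over $d$ propositions has an equivalent in $\mathcal{RH}$ of size $n^{c+1+o(1)}$.*
2. *Suppose some permutations $\pi_m$ of $\{0,1\}^m$ have polynomial-size circuits, while their inverses need size $2^{\delta m}$ for a constant $\delta>0$ and all large $m$. Then, for every fixed $k>2/\delta$, some formulas of $\mathcal{RH}^{\equiv}$ of size $O(N)$ over $3k$ propositions need $\mathcal{RH}$-encodings of size $\Omega(N^{\delta k/2})$.*

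*Proof.* (1) In the canonical splitting, $f_i(x)$ states that a circuit of size $O(n)$ is unsatisfiable. The description of that circuit has $O(n\log n)$ bits and is fixed apart from the digits of $x$. So $f_i$ has circuits of size $O((n\log n)^c)$. Apply Theorem 5.2.

(2) View $\pi=\pi_{kL}$ as a permutation of $[N]^k$. Let $R$ consist of the triples $(u,u',v)\in[N]^{3k}$ such that:

- $u_i+u_i'\le N-1$ for all $i$, and
- if equality holds for all $i$, then $\pi(v)=u$.

If the minimum of two members has equality for all $i$, then both members have the same $u$ and $u'$, and hence the same $v$. So $R$ is closed under minimum. By Lemma 2.4, it has an $N$-bounded formula of size $O(N)$.

The only member of $R$ above $(u,(N-1-u_i)_i,0)$ has $v=\pi^{-1}(u)$. Given an encoding of size $S$, apply Lemma 4.3 with all positive literals on these $3k$ propositions that have cut points below $N$. Unrolling forward chaining on $H$ gives a circuit of size $O((S+N)^2)$ for $\pi^{-1}$. Hence $S+N=\Omega(N^{\delta k/2})$. ∎

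By part 1, a lower bound $n^{2+\varepsilon}$ for some fixed $d$ would exclude circuits of size $O(m^{1+\varepsilon/2})$ for Circuit-SAT.

## 7 Non-Clausal Logic Programming

The rules of [1, Definition 7.1] have a positive body and a head in $\mathcal{RH}$, and a program made of them is a formula of $\mathcal{RH}$. We let rules share sub-formulas.

Suppose bodies are instead required only to be monotone. Programs then lie in $\mathcal{RH}^*$, and $\varphi_b$ is such a program, with rules $\neg\nu_t\to W^{\ge t}$. So restoring positive bodies can almost square the size of a program. The proof of Theorem 5.2 outputs rules with positive bodies, so for fixed $d$ it never costs more than a square, up to logarithmic factors.

Efficiently computable rules behave much better.

**Corollary 7.1.** *Fix $k$, and let $F:[N]^k\to[N]$ be non-decreasing with a circuit of size $s$. Then $\hat w\ge F(\hat x)$ is defined by a program with positive bodies of size $N(s+1)(\log N)^{O(1)}$.*

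*Proof.* Use the test $w<F(x)$ as the splitting function for $W$, and the zero function for the other propositions. Apply Theorem 5.2. ∎

In particular, the size is $N(\log N)^{O(1)}$ whenever $F$ is computable in time polynomial in $\log N$.

This also explains why the table in Section 4 is chosen by counting. An explicit $F$ needing programs of size $N^{1+\varepsilon}$ would need general circuits of size exponential in its input length.

## 8 Related Work

### 8.1 Regular Horn Formulas

Regular Horn formulas are due to Hähnle [3]. Their link with closure under minimum is studied in [4, 5]. Imaz [1, 2] compares the Horn-NC classes with the smaller clausal class and obtains exponential savings. We compare $\mathcal{RH}$ with the classes above it.

### 8.2 Monotone Lower Bounds

Tardos [6] separated monotone from general circuits exponentially, and [8, 9] give recent separations. Bessiere et al. [7] showed how such bounds transfer to encodings that work by unit propagation. These results use many independent Boolean inputs.

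For a fixed number of integers given by their thresholds, the closest bound we know is the $\Omega(N\log N)$ bound for monotone merging [10, 11]. Corollary 4.7 gives a polynomial gap from two input integers on, and it also covers cyclic rules over fresh propositions.

Summing counting bounds over restrictions goes back to Nechiporuk [18]. Galbiati and Fischer [19] proved that monotone circuits cannot share work between functions of disjoint variables. In Theorem 4.6, sharing is prevented by the order of the boxes.

### 8.3 Monotone Simulations

Berkowitz [14] showed that negations are of little use on inputs of fixed weight. Rosenbloom [15] computed slice functions with monotone real gates. Hrubeš and Pudlák [16] replaced $k$-ary monotone real gates by additions and unary monotone gates, with an overhead corresponding to our factor $(L+1)^{d-1}$.

Lemma 5.1 follows these ideas. Real gates may take arbitrarily many values at no cost. Here we also keep every intermediate value below $2dN$ and charge the evaluation of $f$ to its circuit, which is what yields a Boolean size bound. Merging networks are a standard tool for the special case of linear constraints [20].

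## 9 Future Work

**(1) Fixed numbers of propositions.** For a given $d\ge3$, we only place the exponent of $P(n,d)$ between $2-1/(d-1)$ and $2$. Its value is open even for $d=3$.

**(2) A single antitone formula.** Theorem 4.6 uses many heads. We do not know whether one antitone formula over a fixed number of propositions can show a polynomial gap.

**(3) Trees.** For four propositions, the exponent lies between 2 and 3, by Theorem 6.2 and Proposition 3.6.

## 10 Conclusion

For DAGs over a fixed number of many-valued propositions, reading the Horn-NC pattern syntactically rather than semantically costs at most a square, up to logarithmic factors. The formulas $\varphi_b$ show that no smaller exponent works for every fixed number of propositions, even with fresh ones. For trees over three propositions that are equivalent to a Horn formula, the worst-case cost is exactly quadratic, and addition attains it.

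## A Proofs

### Proof of Lemma 4.3

Add to $\Theta$ the positive literal of every cut point of $\psi$. Use a variable $p_v$ for every node $v$, meaning "$v$ must hold". Use a variable $q_v$ for every negative node $v$, meaning "$v$ fails". The clauses of $H$ are as follows.

- *Order.* $\langle X^{\ge a'}\rangle\to\langle X^{\ge a}\rangle$ for consecutive cut points $a<a'$ of $X$ in $\Theta$.
- *Root.* The unit clause $p_\psi$.
- *Negative nodes.* $p_v\wedge q_v\to\bot$, and in addition:
  - $\langle X^{\ge a}\rangle\to q_v$ if $v=X_{\le a-1}$;
  - the unit clause $q_v$ if $v=\bot$;
  - $q_u\to q_v$ and $q_{u'}\to q_v$ if $v=\{\wedge\ u\ u'\}$;
  - $q_u\wedge q_{u'}\to q_v$ if $v=(\vee\ u\ u')$.
- *Other nodes.*
  - $p_v\to\langle X^{\ge a}\rangle$ if $v=X^{\ge a}$;
  - $p_v\to p_u$ and $p_v\to p_{u'}$ if $v=\{\wedge\ u\ u'\}$;
  - $p_v\wedge q_\nu\to p_u$ if $v=(\vee\ \nu\ u)$ with $\nu$ negative.

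Given a model of $\psi$, make $p_v$ true iff $v$ holds, and $q_v$ true iff $v$ fails. This satisfies $H$.

Conversely, take a model of $H$. By the order clauses, some interpretation induces its values on $\Theta$. By induction, every negative node that fails under this interpretation has $q_v$ true. By a second induction, every node with $p_v$ true holds. In particular $\psi$ holds. ∎

### Proof of Lemma 5.1

Assume $i=1$. Say that a positive DAG *carries* $g:[N]^d\to\{0,\dots,M\}$ if, for each $1\le t\le M$, it has a node that is true exactly when $g(x)\ge t$. We take $M=2dN$.

The literals and constants carry every $x_l$. We use three operations.

- A non-decreasing function of a carried function is carried at no cost, since each of its thresholds is an existing node or a constant.
- The minimum or maximum of two carried functions costs $M$ nodes.
- Their sum costs $O(M\log M)$ nodes. Indeed, the thresholds of the sum are obtained by merging two sorted 0/1 lists. Batcher's network [13] does this with $O(M\log M)$ comparators, each consisting of one $\wedge$ and one $\vee$.

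A *scale* is a tuple $j\in\{0,\dots,L\}^d$ with $j_1=0$. Given $j$, put

$$u_l=\lfloor x_l/2^{j_l}\rfloor,\qquad h_j=u_1+\dots+u_d .$$

We carry $\Psi_j=h_j+f$ for every scale, by induction on $\Sigma j$. For $j=(0,L,\dots,L)$ this is the required function $x_1+f$.

• *The centre of a cell.* Let $J=\{l:j_l>0\}$. Define the point $z=z(x)$ by

$$z_l=u_l2^{j_l}+2^{j_l-1}\quad(l\in J),\qquad z_l=x_l=u_l\quad(l\notin J).$$

Put $c=f(z)$. Fixing some inputs of the circuit for $f$ gives a circuit for $c$ on the digits of the $u_l$. Push its negations to the inputs, which at most doubles its size.

Let $\gamma$ be a digit of $u_l$ or a negated digit. Then $u_l+\gamma$ is a non-decreasing function of $x_l$. Adding the other $u_m$ therefore carries $h_j+\gamma$. The functions $h_j$ and $h_j+1$ represent the constants. For Boolean $g$ and $g'$,

$$h_j+(g\wedge g')=\min(h_j+g,\,h_j+g'),\qquad h_j+(g\vee g')=\max(h_j+g,\,h_j+g').\tag{5}$$

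Following the circuit gate by gate, we carry $h_j+c$. If $J$ is empty, then $c=f$ and we have carried $\Psi_j$.

• *An identity.* Let $J$ be non-empty. For $l\in J$, let $\beta_l$ be the digit of $x_l$ of weight $2^{j_l-1}$. Note that $z_1=x_1$. If all $\beta_l$ are 1, then $x\ge z$ and so $f\ge c$. If all are 0, then $x\le z$ and so $f\le c$. Hence

$$f=\bigvee_{l\in J}(\beta_l\wedge f)\ \vee\ \Big(c\wedge\bigwedge_{l\in J}(\beta_l\vee f)\Big).\tag{6}$$

Indeed, if $f=1$, then either some $\beta_l$ is 1 or $c=1$, so the right side is 1. If $f=0$, the right side equals $c\wedge\bigwedge_l\beta_l$, which is 0.

• *Using the finer scales.* Let $j-e_l$ be $j$ with its $l$-th entry lowered by 1. Since $\lfloor x_l/2^{j_l-1}\rfloor=2u_l+\beta_l$, the induction hypothesis lets us carry

$$A_l=\Psi_{j-e_l}+\sum_{m\ne l}u_m=2h_j+\beta_l+f .$$

At no further cost we then carry

$$\lfloor A_l/2\rfloor=h_j+(\beta_l\wedge f),\qquad\lceil A_l/2\rceil=h_j+(\beta_l\vee f).$$

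By (5) and (6), $O(d)$ minima and maxima now carry $\Psi_j$.

• *Size.* All values are at most $2d(N-1)+2\le M$. Each scale uses $O(d^2L)$ additions and $O(s+d)$ minima and maxima. There are $(L+1)^{d-1}$ scales, which gives (4). ∎

### Proof of Lemma 6.1

Given two models, consider one with the smaller value of $W$. Their minimum has that value of $W$ and no larger values of $X$ and $Y$, so it is a model. By Proposition 3.6, any formula for the constraint lies in $\mathcal{RH}^{\equiv}$.

Let $x_e,y_e,w_e$ be the digits of weight $2^e$ of $\hat x,\hat y,\hat w$. Define carries by

$$c_0=0,\qquad c_{e+1}=\lceil(x_e+y_e-w_e+c_e)/2\rceil\in\{0,1,2\}.$$

Then $c_L=\lceil(\hat x+\hat y-\hat w)/N\rceil$, so the constraint holds iff $c_L=0$.

For an interval $I$ of digit positions, let the tree $T_I^{c,c'}$ say that carry $c$ entering $I$ produces carry $c'$ leaving it. For a single position $e$, it has size $O(N/2^e)$, as in Lemma 2.4. If $I$ is split into a lower part $I'$ and an upper part $I''$, take the disjunction over $c''\in\{0,1,2\}$ of

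$$\{\wedge\ T_{I'}^{c,c''}\ T_{I''}^{c'',c'}\}.$$

Each split triples the number of copies of a position.

Split off the blocks $\{0\},\{1,2\},\{3,\dots,6\},\dots$ in turn, and halve repeatedly within each block. Position $e$ is isolated after at most $2\log(e+1)+1$ splits, so it has $O((e+1)^4)$ copies. Therefore $\alpha_N=T_{[L]}^{0,0}$ has size

$$O\Big(\sum_{e\ge0}(e+1)^4N/2^e\Big)=O(N).\qquad∎$$
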